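\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fo}{f^{\mathrm{opt}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\title{A Multi-Player Resource-Sharing Game with Asymmetric Information and Correlated Rewards: A Sharp Threshold for Worst-Case Play}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a game in which player A and $m$ opponents each choose one of $n$ resources, and players on the same resource split its reward equally. The rewards lie in $[0,1]$ and may be arbitrarily correlated, and each player sees an arbitrary subset of them. We show that the fraction of the optimal worst-case expected utility that player A can secure efficiently, over all such games, is
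\[
\kappa=\frac{2}{3(1-e^{-2})}\approx 0.771 .
\]
When the reward distribution is listed explicitly, the fraction $\kappa$ is attainable in polynomial time, and no larger constant is attainable unless $\mathrm{P}=\mathrm{NP}$. When it is available through conditional samples, the fraction $\kappa-\varepsilon$ is attainable up to an additive error $\zeta$. For fixed $\varepsilon$, the work is quasi-polynomial in $nm/\zeta$ and independent of the distribution. For the fraction $\kappa+\varepsilon$ and small $\zeta$, no distribution-independent number of samples suffices. Both lower bounds use correlated rewards, with $m$ and $n$ depending only on $\varepsilon$. For independent, finitely supported rewards and disjoint observation sets, we give a polynomial-time approximation scheme for any number of players.
\end{abstract}

\section{Introduction}

Consider a game between player A and $m$ opponents who compete for $n$ resources. Resource $k$ carries a random reward $W_k\in[0,1]$, and the vector $\vec W=(W_1,\dots,W_n)$ has an arbitrary joint distribution. Every player sees the rewards of a fixed subset of the resources and then picks one resource, observed or not. The subsets may overlap in any way. If A picks resource $k$ together with $N_k$ opponents, she earns $W_k/(1+N_k)$. She assumes nothing about the motives of her opponents. They may agree on a joint plan before the rewards are drawn, but they cannot exchange their observations. Her goal is to maximize her worst-case expected utility.

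In a multiple-access system, for example, the resources are channels and the opponents are other users, who may be cooperating jammers. Each device senses only some of the channels, and fading makes the rates of different channels dependent.

Wijewardena and Neely~\cite{WN23} introduced this problem and solved it for one opponent and independent rewards. They left correlated rewards and multiple opponents open, and they singled out the multi-player case with no common information. Their method conditions on what both players see, after which the two actions are independent. Correlation and partly overlapping observations both destroy this independence. Their later paper~\cite{WN24} allows many players, none of whom observes a reward before acting.

We determine how well the general problem can be solved. Let $\fo$ be the optimal worst-case expected utility, and let $\kappa=2/(3(1-e^{-2}))$. Our contributions are as follows.
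\begin{itemize}
\item If the distribution is given as a list of outcomes, a linear program finds a strategy that guarantees $\kappa\fo$ (Theorem~\ref{thm:lp}).
\item Suppose that A can only sample $\vec W$ conditioned on a player's observation. She can still guarantee $(\kappa-\varepsilon)\fo-\zeta$, with work that is quasi-polynomial in $nm/\zeta$ for fixed $\varepsilon$ (Theorem~\ref{thm:alg}). Conditional sampling is immediate for independent rewards, so this covers the multi-player version of~\cite{WN23} with bounded rewards and any pattern of overlaps.
\item For correlated rewards, $\kappa$ is optimal in both models (Theorem~\ref{thm:lb}). Improving it by a constant is NP-hard in the first model. In the second, it is impossible with any bounded number of samples, regardless of computation. These statements concern finding a strategy, and they hold for a sufficiently large constant number of players and resources.
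\item For independent, finitely supported rewards and no common information, $(1-\varepsilon)\fo$ can be guaranteed in polynomial time for every fixed $\varepsilon$ (Theorem~\ref{thm:ptas}). Our hard instances also have disjoint observation sets, so for such sets the barrier is caused by correlation.
\end{itemize}

\subsection{Background on Resource-Sharing Games}

Resource-sharing games, or congestion games, originate in~\cite{Ros73}. The work of~\cite{Gai08} studies their equilibria when some players may be malicious. Opponents who coordinate only before play are studied in adversarial team games~\cite{CG18}.

Constants that compare a Poisson load with a deterministic one are known approximation thresholds for concave coverage~\cite{DMMS20,BFF21} and for minimizing the social cost of congestion games~\cite{PG21}. These works build on Feige's partition systems~\cite{Fei98} and are the closest to ours in technique. The constant $\kappa$ is of the same kind, and Lemma~\ref{lem:sandwich} is a version of their Poisson comparison. Their hardness proofs use actions that occupy many resources at once. In our game an action is a single resource and every resource is open to every player. Indeed, without observations a greedy algorithm finds the worst-case opponents~\cite{WN24}. Our reduction obtains all of its hardness from the information structure.

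The work of~\cite{Yos11} shows that integrality gaps determine the constant-query approximability of bounded-degree constraint satisfaction problems. It simulates a distributed algorithm by local queries, as in~\cite{PR07}, and so do we. In our setting there is no degree bound, the objective is a max-min, and the number of rounds must be polylogarithmic in $m$ and $n$. The analysis that achieves this is in the spirit of width-independent methods for positive linear programs~\cite{LN93,AK09}.

\subsection{Notation}

We write $[1:n]=\{1,\dots,n\}$ and use boldface for vectors. The probability simplex in $\mathbb R^n$ is $\mathcal I$, and $\|\cdot\|_p$ is the $\ell_p$ norm. Constants hidden by $\mathcal O(\cdot)$ are absolute. All strategies are Borel measurable.

\section{Formulation}

Player A has index $0$, and the opponents have indices in $[1:m]$, where $m\ge1$. Player $i$ observes $\vec X_i=(W_k;\,k\in\mathcal S_i)$. A \emph{strategy} of A is a map $\vec x$ that assigns a distribution $\vec x(\vec X_0)\in\mathcal I$ to each observation. A \emph{profile} $g$ assigns a resource $g_i(\vec X_i)$ to each opponent $i$, and $N_k$ is the number of opponents on resource $k$. Define
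\begin{equation}\label{eq:R}
R(\vec x)=\inf_g\ \E\Big\{\sum_{k=1}^n\frac{W_k\,x_k(\vec X_0)}{1+N_k}\Big\},\qquad \fo=\sup_{\vec x}R(\vec x).
\end{equation}
Private or shared randomness among the opponents only averages over profiles, so it does not change $R$. The function $R$ is concave.

We use two models of access to the distribution.
\begin{itemize}
\item In the \emph{explicit model}, the input lists the possible values of $\vec W$ and their probabilities, all rational. The output is a table of $\vec x$.
\item In the \emph{sampling model}, a query $(i,\vec\xi)$ with $0\le i\le m$ returns a fresh sample of $\vec W$ conditioned on $\vec X_i=\vec\xi$. We fix versions of these conditional distributions, and an impossible observation returns an error. An algorithm receives $\vec X_0$, makes queries, and outputs a resource. Its output distribution is the strategy that it \emph{implements}. Thus the opponents may know the algorithm, but not its samples. Work is counted in queries and elementary operations on real numbers.
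\end{itemize}

\section{Worst-Case Expected Utility}

We replace the number of opponents on a resource by a Poisson variable with the same mean. For $\lambda\ge0$, define
\[
\psi(\lambda)=\int_0^1e^{-s\lambda}\,ds,\qquad \chi(\lambda)=-\psi'(\lambda)=\int_0^1se^{-s\lambda}\,ds .
\]
Both functions are positive, decreasing, convex and $1$-Lipschitz. Also $\psi\le1$, $\chi\le1/2$ and $\kappa\psi(2)=1/3$.

\begin{lemma}\label{lem:psi}
The following hold.
\begin{enumerate}
\item $\psi(\lambda)\ge1/(1+\lambda)$, and $\kappa\psi(j)\le1/(1+j)$ for all integers $j\ge0$.
\item $\lambda\chi(\lambda)\le\psi(\lambda)$. Hence $\ln\psi(\lambda)$ is $1$-Lipschitz as a function of $\ln\lambda$.
\item $\chi\ge\psi^2/2$, and $|\ln\chi(\lambda)-\ln\chi(\lambda')|\le2|\ln\psi(\lambda)-\ln\psi(\lambda')|$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:psi}.\end{proof}

A \emph{fractional profile} $\vec y$ assigns a distribution $\vec y_i(\vec X_i)\in\mathcal I$ to each opponent. Its load on resource $k$ is the random variable $\lambda_k=\sum_{i=1}^my_{ik}(\vec X_i)$. Let
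\[
F(\vec x,\vec y)=\E\Big\{\sum_kW_k\,x_k(\vec X_0)\,\psi(\lambda_k)\Big\}.
\]

\begin{lemma}\label{lem:sandwich}
Every strategy satisfies $\kappa\inf_{\vec y}F(\vec x,\vec y)\le R(\vec x)\le\inf_{\vec y}F(\vec x,\vec y)$.
\end{lemma}
\begin{proof}
A profile is a fractional profile with $\lambda_k=N_k$, so Lemma~\ref{lem:psi}-1 gives the first inequality. For the second, let the opponents draw independently from $\vec y$. The identity
\begin{equation}\label{eq:int}
\frac1{1+N}=\int_0^1(1-s)^N\,ds
\end{equation}
gives $\E\{1/(1+N_k)\mid\vec W\}=\int_0^1\prod_i(1-sy_{ik})\,ds\le\psi(\lambda_k)$.
\end{proof}

\subsection{Solving the explicit case}

\begin{theorem}\label{thm:lp}
In the explicit model, a strategy with $R(\vec x)\ge\kappa\fo$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $\phi$ be the piecewise-linear interpolation of $1/(1+j)$ at $j=0,\dots,m$. Set $\Phi(\vec x)=\min_{\vec y}\E\{\sum_kW_kx_k\phi(\lambda_k)\}$, so that $\Phi\le R$. Lemma~\ref{lem:psi}-1 and the convexity of $\psi$ give $\kappa\psi\le\phi$. Hence $\kappa R\le\Phi$ by Lemma~\ref{lem:sandwich}, and it suffices to maximize $\Phi$.

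The function $\phi$ is a maximum of $m$ affine functions. Therefore $\Phi(\vec x)$ is the value of a polynomial-size linear program in which $\vec x$ appears only in the objective, and linearly. Taking the dual and maximizing also over $\vec x$ gives one linear program.
\end{proof}

\subsection{Solving the general case}

Even for independent binary rewards, the program above has exponential size. We now remove the dependence on the number of outcomes. Fix $\varepsilon,\zeta\in(0,1)$ and set
\[
K=\Big\lceil\frac{1539+\ln(n(m+1))}{\varepsilon}+\ln\frac2\zeta\Big\rceil,\quad
\delta=e^{-K},\quad\eta=K^{-8},\quad L=K^{10},\quad J=K^7 .
\]
Let $w_k=\max\{W_k,\delta\}$. For a fractional profile $\vec y$, define
\begin{equation}\label{eq:uzh}
u_k=\E\{w_k\psi(\lambda_k)\mid\vec X_0\},\quad
z_k=\Big(\frac{u_k}{\|\vec u\|_K}\Big)^{K-1},\quad
h_{ik}=\E\{w_kz_k\chi(\lambda_k)\mid\vec X_i\}.
\end{equation}
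The vector $\vec z$ is the gradient of $\|\cdot\|_K$ at $\vec u$ and serves as a smoothed best response of A. It satisfies $\|\vec z\|_{K/(K-1)}=1$, so $1\le\|\vec z\|_1\le n^{1/K}$. The number $h_{ik}$ is the marginal harm that opponent $i$ expects to cause on resource $k$. The opponents update by
\begin{equation}\label{eq:update}
y'_{ik}=y_{ik}\,(h_{ik}/\bar h_i)^\eta,\qquad \bar h_i=\Big(\sum_ly_{il}h_{il}^\eta\Big)^{1/\eta}.
\end{equation}
Since $n(m+1)\le1/\delta$, Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:ranges}
\delta^2\le u_k\le1,\qquad\delta^{3(K-1)}\le z_k\le1,\qquad e^{-4K^2}\le h_{ik},\bar h_i\le1 .
\end{equation}

\begin{algorithm}
\caption{Generating a mixture of $T=JL$ strategies}\label{alg}
Set $y_{ik}=1/n$ for all $i$, $k$ and all observations\;
\For{each of $J$ phases}{
Replace every $y_{ik}$ by $(1-\delta)y_{ik}+\delta/n$\;
\For{each of $L$ iterations}{
Form $\vec u,\vec z,\vec h$ by \eqref{eq:uzh} and record the strategy $\vec z/\|\vec z\|_1$\;
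Replace $\vec y$ by $\vec y'$ from \eqref{eq:update}\;
}}
Let $\bar{\vec x}$ be the equiprobable mixture of the recorded strategies\;
\end{algorithm}

Algorithm~\ref{alg} defines functions on the full observation spaces, but they are never stored. Player A picks one iteration at random and estimates its strategy at her own observation by recursive sampling.

\subsection{How much does the mixture guarantee}

\begin{theorem}\label{thm:alg}
In the sampling model, for every distribution on $[0,1]^n$ and all observation sets, a sampled version of Algorithm~\ref{alg} implements a strategy with
\[
R(\vec x)\ge(\kappa-\varepsilon)\fo-\zeta .
\]
Its work is at most $\exp(\mathrm{poly}(\varepsilon^{-1}\ln(2nm/\zeta)))$.
\end{theorem}

\begin{proof}
The idea is that the opponents cannot keep moving without reducing a bounded potential, and that a phase with little movement certifies the strategies recorded in it. Define
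\[
a_k=w_kz_k\psi(\lambda_k),\qquad\theta_k=w_kz_k\chi(\lambda_k),
\]
and
\begin{align*}
G&=\E\sum_ka_k=\E\|\vec u\|_K,\\
B&=\E\sum_k\theta_k\lambda_k=\E\sum_{i,k}h_{ik}y_{ik},\\
M&=\E\sum_{i,k}h_{ik}|y'_{ik}-y_{ik}| .
\end{align*}
Here $G$ is the potential and $M$ measures movement. Lemma~\ref{lem:psi}-2 gives $\theta_k\lambda_k\le a_k$, so $B\le G$. Lemma~\ref{lem:sandwich} gives $\fo\le\E\max_ku_k\le G$.

Write $\Delta$ for the change caused by one update~\eqref{eq:update}, and use a prime for the new value. Let
\[
d_k=|\Delta\ln z_k|+2|\Delta\ln\psi(\lambda_k)| .
\]
By Lemma~\ref{lem:psi}-3, $d_k$ bounds both $|\Delta\ln a_k|$ and $|\Delta\ln\theta_k|$. We need three lemmas.

\begin{lemma}\label{lem:step}
Every update satisfies $d_k\le1/2$ and
\[
\E\sum_ka_kd_k\le12KM,\qquad|\Delta\ln G|\le\frac{8M}G,\qquad
\frac MG\le4K^{-12}+4K^4\ln\frac G{G'} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:step}.\end{proof}

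Index the iterations of a phase by $t=0,\dots,L-1$, and let $t=L$ denote the state at its end. Write $\langle\cdot\rangle$ for the average over $0\le t<L$, and let $\mu=\sum_{t<L}M(t)/G(t)$.

\begin{lemma}\label{lem:phase}
For every phase and every fractional profile $\vec y^*$ with loads $\lambda_k^*$,
\[
\Big\langle\E\sum_kw_kz_k(t)\psi(\lambda^*_k)\Big\rangle\ge\Big(1-\frac3K-96K\mu\Big)\fo .
\]
\end{lemma}
\begin{proof}
We may assume that the factor on the right is positive. Then $e^{8\mu}\le2$, so by Lemma~\ref{lem:step} the values $G(t)$ are within a factor $2$ of each other. Hence
\begin{equation}\label{eq:sumM}
\sum_tM(t)\le2\mu\langle G\rangle .
\end{equation}

For each realization of $\vec W$, let $\hat\theta_k=\min_{t<L}\theta_k(t)$ and $\rho_k(t)=\hat\theta_k/\theta_k(t)\in(0,1]$. The function $\psi$ is non-negative and lies above its tangents. Thus, at each $t$,
\begin{align}
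w_kz_k\psi(\lambda_k^*)&\ge\rho_k\big(a_k+\theta_k(\lambda_k-\lambda_k^*)\big)\nonumber\\
&\ge a_k+\theta_k\lambda_k-2(1-\rho_k)a_k-\hat\theta_k\lambda_k^* .\label{eq:tangent}
\end{align}
We bound the last two terms.

Walk one step at a time from $t$ to an iteration where $\hat\theta_k$ is attained. Let $\Gamma_j$ be the sum of $d_k$ over the first $j$ steps, and let $\Gamma$ be the total. Then
\[
1-\rho_k(t)\le1-e^{-\Gamma}\le\sum_je^{-\Gamma_j}(\Gamma_{j+1}-\Gamma_j).
\]
After $j$ steps, the current value of $a_k$ is at least $a_k(t)e^{-\Gamma_j}$. Consecutive values of $a_k$ differ by a factor of at most $2$. For either direction of the walk, we obtain $(1-\rho_k(t))a_k(t)\le2\sum_{r<L}a_k(r)d_k(r)$. Lemma~\ref{lem:step} and \eqref{eq:sumM} now give
\begin{equation}\label{eq:loss}
\E\sum_k(1-\rho_k(t))a_k(t)\le48K\mu\langle G\rangle .
\end{equation}

Next, $y_{ik}(0)\ge\delta/n\ge\delta^2$ and $y_{ik}(L)\le1$. Therefore $\prod_t(h_{ik}(t)/\bar h_i(t))^\eta\le e^{2K}$. Since $\eta L=K^2$, the inequalities between power means give, for all $i$ and $k$,
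\[
\E\{\hat\theta_k\mid\vec X_i\}\le\min_th_{ik}(t)
\le e^{2/K}\prod_t\bar h_i(t)^{1/L}
\le e^{2/K}\Big\langle\sum_ly_{il}h_{il}\Big\rangle .
\]
Multiply by $y^*_{ik}$, sum over $k$ and $i$, and take expectations. This yields
\begin{equation}\label{eq:price}
\E\sum_k\hat\theta_k\lambda_k^*\le e^{2/K}\langle B\rangle\le\langle B\rangle+\frac3K\langle G\rangle .
\end{equation}
Sum \eqref{eq:tangent} over $k$, take expectations, and average over $t$. After substituting \eqref{eq:loss} and \eqref{eq:price}, the terms $\langle B\rangle$ cancel. What remains is $(1-3/K-96K\mu)\langle G\rangle$, and $\langle G\rangle\ge\fo$.
\end{proof}

\begin{lemma}\label{lem:sample}
With work $\exp(\mathcal O(K^{36}))$, one can implement a strategy $\vec x$ such that $\E\|\vec x(\vec X_0)-\bar{\vec x}(\vec X_0)\|_1\le\delta$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:sample}.\end{proof}

We now finish the proof of the theorem. By \eqref{eq:ranges}, $\delta^2\le G\le e$. By Lemma~\ref{lem:psi}-2, the mixing step at the start of a phase multiplies $G$ by at most $1/(1-\delta)\le e^{2\delta}$. The sum of $\ln(G(0)/G(L))$ over all phases is therefore at most $2K+1+2\delta J\le3K$. By Lemma~\ref{lem:step}, the average of $\mu$ over the phases is at most
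\[
4K^{-12}L+12K^5/J=16K^{-2}.
\]
Average Lemma~\ref{lem:phase} over the phases, and use $\|\vec z\|_1\le n^{1/K}$ and $W_k\ge w_k-\delta$. For every $\vec y^*$,
\[
F(\bar{\vec x},\vec y^*)\ge n^{-1/K}\Big(1-\frac{1539}K\Big)\fo-\delta\ge(1-\varepsilon)\fo-\delta .
\]
Lemma~\ref{lem:sandwich} gives $R(\bar{\vec x})\ge(\kappa-\varepsilon)\fo-\delta$. The strategy of Lemma~\ref{lem:sample} loses at most another $\delta$, and $2\delta\le\zeta$.
\end{proof}

\section{Optimality of the Constant $\kappa$}

\begin{theorem}\label{thm:lb}
Fix a rational $\varepsilon\in(0,1/5]$, and call a strategy \emph{good} if
\[
R(\vec x)\ge(\kappa+\varepsilon)\fo-\varepsilon/10 .
\]
There are $m$, $n$ and pairwise disjoint observation sets, depending only on $\varepsilon$, for which the following hold.
\begin{enumerate}
\item If a polynomial-time algorithm finds a good strategy for every distribution in the explicit model, then $\mathrm P=\mathrm{NP}$.
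\item For every finite $Q$, no algorithm that makes at most $Q$ queries implements a good strategy for all finitely supported distributions.
\end{enumerate}
\end{theorem}

A \emph{Label Cover instance} is a bipartite multigraph with sides $\mathcal U$ and $\mathcal V$, together with a map $\pi_e:[1:\ell]\to[1:r]$ for each edge $e=(u,v)$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(v))=\sigma(u)$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling.

We use the following consequence of the PCP theorem and parallel repetition~\cite{ALMSS98,Raz98}. For every $\tau>0$, there are $\ell$, $r$ and a polynomial-time map from Boolean formulas to instances, such that satisfiable formulas get value $1$ and unsatisfiable formulas get value at most $\tau$.

\subsection{Encoding an instance in the observations}

The \emph{gadget} of an instance has $m_0$ opponents and $n_0\ge\ell$ resources. One resource is a random target. A few opponents receive a shortlist that contains it, without learning who else has one. The gadget is sampled as follows.
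\begin{enumerate}
\item Draw the target $k^*$ uniformly from $[1:n_0]$. Independently, draw $u\in\mathcal U$ with probability proportional to its degree.
\item For each \emph{slot} $(b,j)\in[1:r]\times\{1,2\}$, independently draw a uniform edge $e=(u,v)$ at $u$. For each $a\in\pi_e^{-1}(b)$, create a \emph{ticket} $(v,\iota)$. Here $\iota:[1:\ell]\to[1:n_0]$ is an independent uniform injection subject to $\iota(a)=k^*$. We call $a$ the \emph{position} of the ticket. It is not written on the ticket.
\item Give the tickets to distinct, uniformly random opponents. The other opponents receive a blank.
\end{enumerate}
Each opponent follows a rule that maps what it receives to a resource. Let $N$ be the number of ticket holders who choose $k^*$.

\begin{lemma}\label{lem:gadget}
Let $0<\gamma\le1/3$, $\tau=\gamma^4/4$ and $m_0\ge(2r\ell)^2/\gamma$.
\begin{enumerate}
\item If the instance has value $1$, there are rules for which $N=2$ always.
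\item If it has value at most $\tau$, all rules satisfy $\E\{1/(1+N)\}\ge\psi(2)-4\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:gadget}.\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

In a single gadget, A would simply choose the target. To make her decision hard, we offer her several targets. Set $\gamma=\varepsilon/50$, $\tau=\gamma^4/4$ and $D=\lceil20/\varepsilon\rceil$. Choose $m_0$ large enough for Lemma~\ref{lem:gadget} with the alphabets used in both parts below. Let $m=Dm_0$ and $n_0=\lceil m/\gamma\rceil$.

Given $D$ instances, sample their gadgets independently on disjoint opponents and resources. The $D$ targets have reward $1$, and the other gadget resources have reward $0$. Player A observes all of these. Each opponent observes only one additional resource of its own, whose reward is a rational number in $[0,\gamma]$ that encodes its ticket or blank. Thus $n=Dn_0+m$.

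Let $\omega_j(\vec x)$ be the probability that A picks the target of gadget $j$. We claim that
\begin{equation}\label{eq:claim}
\begin{gathered}
\text{if instance $j$ has value at most $\tau$ and all the others have value $1$,}\\
\text{then every good strategy has }\omega_j(\vec x)\ge\varepsilon/5 .
\end{gathered}
\end{equation}
Suppose first that A always picks target $j$. The choice that an opponent makes on a blank, and the choices made in other gadgets, are independent of this target. One of them equals it with probability at most $m/n_0\le\gamma$. Hence $\fo\ge\psi(2)-5\gamma$ by Lemma~\ref{lem:gadget}-2.

On the other hand, the opponents can always place two players on each of the other targets. Hence $R(\vec x)\le1/3+\omega_j(\vec x)$ for every $\vec x$. Since $\kappa\psi(2)=1/3$, $\psi(2)>0.4$ and $\kappa+\varepsilon<1$, a good strategy has
\[
R(\vec x)\ge\tfrac13+0.4\varepsilon-5\gamma-\tfrac{\varepsilon}{10}=\tfrac13+\tfrac{\varepsilon}{5}.
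\]
This proves \eqref{eq:claim}.

\medskip\noindent\textbf{Part 1.}
We use a pruning argument of the kind used for membership-comparable sets~\cite{Ogi95}. Given formulas $\varphi_1,\dots,\varphi_D$, let instance $j$ be the image of $\bigvee_{i\ne j}\varphi_i$. Since $\ell,r,m,n,D$ are constants, the resulting distribution can be listed in polynomial time. Compute a good strategy and find $j$ with $\omega_j\le1/D<\varepsilon/5$.

If $\varphi_j$ were the only satisfiable formula, \eqref{eq:claim} would be violated. We can therefore delete $\varphi_j$ without changing whether some formula in the list is satisfiable.

To decide satisfiability of a formula, maintain a list of fewer than $D$ of its restrictions. Split each restriction on the next variable, and delete formulas as above until fewer than $D$ remain. Once all variables are fixed, evaluate the list. This takes polynomial time.

\medskip\noindent\textbf{Part 2.}
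Let $\ell=r=\lceil1/\tau\rceil$ and identify the labels with $\mathbb Z_\ell$. Let $\mathcal U$ be a single vertex and let $\mathcal V$ be large. We use two kinds of instances.
\begin{itemize}
\item For $\sigma:\mathcal V\to\mathbb Z_\ell$, the instance $\mathcal L_\sigma$ has one edge at each $v$, with map $a\mapsto a-\sigma(v)$. Its value is $1$.
\item The instance $\mathcal L_*$ has $\ell$ parallel edges at each $v$, one for each shift. Its value is $1/\ell\le\tau$.
\end{itemize}
In both, each slot $(b,j)$ produces one ticket with a uniform vertex $v$. Its position is $b+\sigma(v)$ in $\mathcal L_\sigma$, and is independent and uniform in $\mathcal L_*$.

Let game $*$ use $\mathcal L_*$ in all gadgets. Let game $j$ use $\mathcal L_*$ in gadget $j$, and instances $\mathcal L_\sigma$ with independent uniform $\sigma$ elsewhere. Tickets are encoded in the same way in all games. The possible observations and the distribution of $\vec X_0$ are then the same in all games.

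Consider the answer to a query. Conditioning on $\vec X_0$ only fixes the targets. Conditioning on a blank only excludes one opponent from holding a ticket. Now condition on opponent $i$ holding $(v,\iota)$. Every slot produces a uniformly distributed ticket, so the slot of this ticket is uniform. Its position $a$ is therefore uniform in both kinds of instance, and the target is $\iota(a)$. Given the target, the remaining slots are sampled as usual.

In every case, each newly sampled ticket has a uniform vertex $v'$. Reveal the values of $\sigma$ only when they are needed. If $v'$ has not appeared before in its gadget, in a query or in a ticket, then $\sigma(v')$ is uniform and independent of everything so far. The position of the ticket is then independent and uniform, exactly as in $\mathcal L_*$.

We can thus couple games $j$ and $*$ so that the algorithm sees the same answers until a newly sampled vertex repeats. This has probability at most $D(2\ell Q)^2/|\mathcal V|$, which is below $\varepsilon/10$ for large $\mathcal V$. Choose $j$ with $\omega_j\le1/D$ in game $*$. In game $j$, the average of $\omega_j$ over the labelings is at most $\varepsilon/20+\varepsilon/10<\varepsilon/5$. By \eqref{eq:claim}, the implemented strategy is not good for some choice of the labelings. \qed

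\section{Independent Rewards with No Common Information}

Let $E_k=\E\{W_k\}$. Following~\cite{WN23}, a \emph{threshold strategy} fixes real weights and picks the resource with the highest score. The score of an observed resource is its weight times its reward, and the score of any other resource is its weight.

\begin{theorem}\label{thm:ptas}
Suppose that the rewards are independent, each is given by a finite list of rational values and probabilities, and $\mathcal S_0,\dots,\mathcal S_m$ are pairwise disjoint. For every fixed $\varepsilon>0$, a mixture of threshold strategies with $R(\vec x)\ge(1-\varepsilon)\fo$ can be computed in time polynomial in $m$ and the total length of the lists.
\end{theorem}

\begin{proof}
Resources with $E_k=0$ can be ignored. Define
\[
q_k=\E\{W_kx_k(\vec X_0)\},\qquad c_k(g)=\frac1{E_k}\E\Big\{\frac{W_k}{1+N_k}\Big\}\in[0,1].
\]
If $k\in\mathcal S_0$, then $N_k$ is independent of $\vec X_0$. Otherwise, the pair $(W_k,N_k)$ is independent of $\vec X_0$. In both cases, resource $k$ contributes $q_kc_k(g)$ to \eqref{eq:R}. The main step is to approximate the worst-case profile.

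\begin{lemma}\label{lem:oracle}
For fixed $\varepsilon$ and given $\vec q\ge0$, one can compute in polynomial time a randomized profile $g$, and its vector $\vec c(g)$, with $\vec q^\top\vec c(g)\le(1+\mathcal O(\varepsilon))\min_{g'}\vec q^\top\vec c(g')$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:oracle}.\end{proof}

Let $U=\max_kE_k$, so that $\fo\ge U/(m+1)$. The attainable vectors $\vec q$ form a convex subset of $[0,U]^n$. Every linear function on this set is maximized by a threshold strategy, whose vector $\vec q$ is computable in polynomial time by independence.

We apply the online conditional gradient method~\cite{HK12},~\cite[Ch.~7]{Haz16}. It is deterministic, uses one linear optimization per round, and plays convex combinations of the optimizers found. On a set of diameter $d$, with linear rewards of norm at most $b$, its regret after $T$ rounds is $\mathcal O(bdT^{3/4})$.

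When the method plays $\vec q(t)$, give it the reward vector $\vec c(t)$ from Lemma~\ref{lem:oracle}. Let $\vec x$ be the average of the strategies played. By the concavity of $R$,
\[
(1+\mathcal O(\varepsilon))R(\vec x)\ge\frac1T\sum_t\vec q(t)^\top\vec c(t)\ge\fo-\mathcal O(nUT^{-1/4}).
\]
Take $T=\lceil(nm/\varepsilon)^4\rceil$ and rescale $\varepsilon$.
\end{proof}

\section{Conclusions}

For bounded, arbitrarily correlated rewards and an unrestricted number of players, $\kappa=2/(3(1-e^{-2}))$ is the threshold for worst-case play. It is the limit of polynomial-time computation in the explicit model unless $\mathrm P=\mathrm{NP}$, and it is the unconditional limit of distribution-independent sampling. With independent, finitely supported rewards and no common information, every constant fraction below $1$ is attainable in polynomial time.

Our lower bounds do not cover independent rewards with overlapping observations. There, Theorem~\ref{thm:alg} applies, but a larger constant may be possible. The exponents in Theorem~\ref{thm:alg} were chosen to keep the proof short and are too large for practical use. We do not know whether polynomially many queries suffice for fixed $\varepsilon$.

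\appendices

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

For $\lambda>0$ we have $\psi(\lambda)=(1-e^{-\lambda})/\lambda$.

For 1, the first inequality is equivalent to $e^\lambda\ge1+\lambda$. The quantity $(1+j)\psi(j)$ equals $1$ at $j=0$, is below $1.27$ at $j=1$ and $j=3$, and is at most $1+1/j\le1.25$ for $j\ge4$. At $j=2$ it equals $1/\kappa>1.29$.

For 2, differentiating $\lambda\psi(\lambda)=1-e^{-\lambda}$ gives $\lambda\chi=\psi-e^{-\lambda}$.

For 3, write $1/\psi(\lambda)=t+t\coth t$ with $t=\lambda/2$. The second derivative of $t\coth t$ is $2(t\coth t-1)/\sinh^2t\ge0$. Hence $(1/\psi)'=\chi/\psi^2$ is non-decreasing, and it equals $1/2$ at $0$. For $\lambda\le\lambda'$, it follows that $1\le\chi(\lambda)/\chi(\lambda')\le(\psi(\lambda)/\psi(\lambda'))^2$.

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $\beta=4K^2\eta=4K^{-6}$. By \eqref{eq:ranges}, $|\Delta\ln y_{ik}|\le\beta$. The same bound follows in turn for $\lambda_k$, $\psi(\lambda_k)$, $u_k$, $\|\vec u\|_K$ and $G$. Hence $|\Delta\ln z_k|\le2(K-1)\beta$ and $d_k\le2K\beta\le1/2$. We repeatedly use the fact that $b|\Delta\ln b|\le2|\Delta b|$ when $b>0$ and $|\Delta\ln b|\le1$.

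Let $P=\E\sum_kw_kz_k|\Delta\psi(\lambda_k)|$. Between $\lambda_k$ and $\lambda'_k$, the function $\chi$ is at most $2\chi(\lambda_k)$. Therefore
\[
\E\sum_kz_k|\Delta u_k|\le P\le2\,\E\sum_k\theta_k|\Delta\lambda_k|\le2M .
\]
By convexity, $\Delta\|\vec u\|_K$ lies between $\vec z^\top\Delta\vec u$ and $\vec z'^\top\Delta\vec u$. Since $\vec z'\le2\vec z$, we get $\E|\Delta\|\vec u\|_K|\le2P$. This gives $G|\Delta\ln G|\le4P\le8M$, which is the second claim.

Using $\E\{a_k\mid\vec X_0\}=z_ku_k$ and $\vec z^\top\vec u=\|\vec u\|_K$, we also have
\[
\E\sum_ka_k|\Delta\ln\psi(\lambda_k)|\le2P,\quad
\E\sum_ka_k|\Delta\ln u_k|\le2P,\quad
\E\sum_ka_k|\Delta\ln\|\vec u\|_K|\le4P .
\]
Hence $\E\sum_ka_kd_k\le6(K-1)P+4P\le12KM$, which is the first claim.

For the third claim, note that $\sum_k\Delta y_{ik}=0$ and that $\Delta y_{ik}$ has the sign of $h_{ik}-\bar h_i$. Thus
\[
S:=\E\sum_k\theta_k\Delta\lambda_k=\E\sum_{i,k}h_{ik}\Delta y_{ik}
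=\E\sum_{i,k}|h_{ik}-\bar h_i|\,|\Delta y_{ik}| .
\]
If $|\ln(h_{ik}/\bar h_i)|\le K^{-4}$, then $|\Delta y_{ik}|\le2K^{-12}y_{ik}$. Otherwise, $h_{ik}\le2K^4|h_{ik}-\bar h_i|$. Since $B\le G$, we obtain
\begin{equation}\label{eq:MS}
M\le2K^{-12}G+2K^4S .
\end{equation}
H\"older's inequality, the convexity of $\psi$, and the bound $|\theta'_k-\theta_k|\le4K\beta\theta_k$ give
\[
G\ge\E\sum_kw_kz'_k\psi(\lambda_k)\ge G'+\E\sum_k\theta'_k\Delta\lambda_k\ge G'+S-4K\beta M .
\]
Substitute this in \eqref{eq:MS}. Since $8K^5\beta=32/K\le1/2$, we get $M\le4K^{-12}G+4K^4(G-G')$. Finally, $1-G'/G\le\ln(G/G')$.

\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}

Number the iterations of all phases by $t=1,\dots,T$, where $T=K^{17}$. We define recursive estimators, and every call uses fresh samples. At $t=1$, the profile is known exactly.
\begin{itemize}
\item To estimate $\vec z(t)$ at $\vec\xi$, make $Q$ queries $(0,\vec\xi)$. For each answer, estimate every $\vec y_i(t)$ at the observation it contains. Average the resulting values of $w_k\psi(\lambda_k)$ to estimate $\vec u$, and apply \eqref{eq:uzh}.
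\item To estimate $\vec y_i(t+1)$ at $\vec\xi$, first estimate $\vec y_i(t)$ at $\vec\xi$. Make $Q$ queries $(i,\vec\xi)$, and for each answer estimate $\vec z(t)$ and every $\vec y_j(t)$. Average the values of $w_kz_k\chi(\lambda_k)$ to estimate $\vec h_i$. Apply \eqref{eq:update}, followed by the mixing step if a new phase begins.
\end{itemize}
All estimates obey \eqref{eq:ranges}, and the estimates of $\vec y_i$ lie in $\mathcal I$. On these ranges, $|\partial z_k/\partial u_l|\le K\delta^{-2}$, the derivative of $h^\eta$ is at most $e^{4K^2}$, and $\sum_ly_{il}h_{il}^\eta\ge1/2$. Since $n,m\le e^K$, all maps used above are $\exp(\mathcal O(K^2))$-Lipschitz in $\ell_1$.

Let $e_t$ be the maximum over $i$ of the expected $\ell_1$ error in $\vec y_i(t)$, when the argument is distributed as $\vec X_i$. A sample conditioned on such an argument is distributed as $\vec W$. Hence the arguments of the recursive calls also have their true marginal distributions.

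Compare each empirical average with the average of the exact integrand at the same samples. In each coordinate, the latter has expected error at most $Q^{-1/2}$. It follows that
\[
e_1=0,\qquad e_{t+1}\le H(e_t+Q^{-1/2}),\qquad H=\exp(\mathcal O(K^2)).
\]
The expected error in $\vec z(t)/\|\vec z(t)\|_1$ is also at most $H(e_t+Q^{-1/2})$, because $\|\vec z\|_1\ge1$. All these errors are at most $(2H)^{T}Q^{-1/2}$, which is at most $\delta$ for some $Q=\exp(\mathcal O(K^{19}))$.

Player A draws $t$ uniformly, estimates $\vec z(t)/\|\vec z(t)\|_1$ at $\vec X_0$, and samples a resource from the estimate. Jensen's inequality gives the required accuracy. A call at level $t+1$ makes $\mathcal O(mQ^2)$ calls at level $t$, so the total work is $(nmQ)^{\mathcal O(T)}=\exp(\mathcal O(K^{36}))$.

\section{Proof of Lemma~\ref{lem:gadget}}\label{app:gadget}

For 1, let $\sigma$ satisfy all edges, and let the holder of $(v,\iota)$ choose $\iota(\sigma(v))$. This is the target exactly when the position of the ticket is $\sigma(v)$. Slot $(b,j)$ creates such a ticket exactly when $b=\pi_e(\sigma(v))=\sigma(u)$. Hence $N=2$.

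For 2, fix the rules. There are at most $2r\ell$ tickets. Draw their holders independently instead, and apply the holder's rule to each ticket separately. The two experiments can be coupled to agree except with probability $(2r\ell)^2/m_0\le\gamma$. It thus suffices to prove the bound $\psi(2)-3\gamma$ in the new experiment.

Let $q_k(v,a)$ be the probability that a uniform opponent chooses $k$ on the ticket $(v,\iota)$, where $\iota$ is uniform subject to $\iota(a)=k$. When $k$ is uniform, $\iota$ is a uniform injection for every $a$. An opponent chooses at most one entry of $\iota$, so
\begin{equation}\label{eq:budget}
\frac1{n_0}\sum_k\sum_aq_k(v,a)\le1\qquad\text{for every }v .
\end{equation}
Condition on $k^*=k$ and on $u$, and let $\E_e$ average over the edges $e=(u,v)$ at $u$. Define
\[
Q_{e,b}=\sum_{a\in\pi_e^{-1}(b)}q_k(v,a),\qquad\mu_b=\E_e\,Q_{e,b},\qquad\nu_b=\E_e\min\{1,Q_{e,b}\}.
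\]
The slots are independent, and so are the tickets given the edges. Hence, for $s\in[0,1]$,
\[
\E\{(1-s)^N\mid k,u\}=\prod_b(1-p_b)^2,
\]
where
\[
p_b=\E_e\Big\{1-\prod_{a\in\pi_e^{-1}(b)}(1-sq_k(v,a))\Big\}\le\min\{s\mu_b,\nu_b\}.
\]
Call $(k,u)$ \emph{bad} if $\max_b\nu_b>\gamma$. If it is not bad, then $1-p_b\ge e^{-(1+\gamma)s\mu_b}$ for all $b$. By \eqref{eq:int}, the conditional mean of $1/(1+N)$ is then at least $\psi(2(1+\gamma)\sum_b\mu_b)$. By \eqref{eq:budget}, the mean of $\sum_b\mu_b$ over $(k,u)$ is at most $1$. Using $\psi\le1$, Jensen's inequality and $\chi\le1/2$, we obtain
\[
\E\Big\{\frac1{1+N}\Big\}\ge\psi(2+2\gamma)-\Pr\{\text{bad}\}\ge\psi(2)-\gamma-\Pr\{\text{bad}\}.
\]

It remains to show that $\Pr\{\text{bad}\}\le2\gamma$. Call $v$ \emph{heavy} for $k$ if $\sum_aq_k(v,a)>2/\gamma^2$. By \eqref{eq:budget}, each $v$ is heavy for at most a $\gamma^2/2$ fraction of the targets. By Markov's inequality, with probability at least $1-\gamma$ over $(k,u)$, at most a $\gamma/2$ fraction of the edges at $u$ lead to heavy vertices. Call such pairs \emph{typical}.

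For each $k$, define a random labeling. Give each non-heavy $v$ the label $a$ with probability at least $\gamma^2q_k(v,a)/2$. Give each $u$ a label $b$ that maximizes $\nu_b$. If $(k,u)$ is bad and typical, the non-heavy vertices contribute at least $\gamma/2$ to $\nu_b$. The expected fraction of satisfied edges at $u$ is then at least $\gamma^3/4$. Averaging over $k$ and $u$ gives
\[
(\Pr\{\text{bad}\}-\gamma)\,\gamma^3/4\le\tau=\gamma^4/4,
\]
as required.

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

We separate large and small probabilities, as is done for anonymous games~\cite{DP15}, and discretize an expected maximum, as in~\cite{CHL16}. Assume that $1/\varepsilon$ is an integer and is at least $4$. We allow opponents to abstain. This is harmless, since sending an abstaining opponent to resource $1$ does not increase any $c_k$.

Let $Y_k=q_kW_k/E_k$. The cost to be minimized is $\sum_k\E\{Y_k/(1+N_k)\}$. The \emph{owner} of a resource is the opponent who observes it, if there is one.

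\medskip\noindent\textbf{Step 1: Structure of an optimal profile.}
The benefit of sending opponent $i$ to a resource outside $\mathcal S_i$ does not depend on $\vec X_i$. We may therefore assume that $i$ uses at most one such resource, its \emph{fallback}, and does so with some probability $p_i$. Let $P_k(s)=\prod(1-sp_i)$, where the product is over the opponents with fallback $k$. By \eqref{eq:int} and independence, resource $k$ costs
\begin{equation}\label{eq:cost}
\int_0^1\big(q_k-s\,\E\{Y_k\mathbf 1_{\{\text{the owner picks }k\}}\}\big)P_k(s)\,ds .
\end{equation}
The first factor is non-negative and non-increasing in $s$. A change of variables then gives the following fact.
\begin{quote}
$(*)$ If $P_k(s)$ is replaced by a function that is at most $CP_k(\rho s)$, where $0<\rho\le1$, then \eqref{eq:cost} grows by a factor of at most $C/\rho$.
\end{quote}
Let $\alpha_k=\int_0^1P_k(s)\,ds$ and $\beta_k=\int_0^1sP_k(s)\,ds\le\alpha_k/2$. Suppose that owner $i$ must be free with probability $p$. Its best rule is to pick the resource that attains $Z=\max_{k\in\mathcal S_i}\beta_kY_k$, on an event of probability $1-p$ where $Z$ is largest. Ties are randomized, and $Z=0$ if $\mathcal S_i$ is empty. Its resources then cost
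\begin{equation}\label{eq:local}
C_i=\sum_{k\in\mathcal S_i}q_k\alpha_k-\int_0^\infty\min\{1-p,\Pr\{Z>t\}\}\,dt\ \ge\ \frac12\sum_{k\in\mathcal S_i}q_k\alpha_k .
\end{equation}

\medskip\noindent\textbf{Step 2: A rounded problem.}
Each opponent makes an \emph{offer} $p$. A \emph{large} offer is a multiple of $\varepsilon^2$ in $[\varepsilon,1-\varepsilon]$. A \emph{small} offer consists of fewer than $m$ \emph{grains}, each of size $\varepsilon/m$. Each resource receives a multiset of large values and grains, and $P_k(s)$ is the product of $1-sp$ over this multiset. Let $\nu_p$ be the number of opponents who offer the large value $p$. We require that
\begin{enumerate}
\item no more grains are used than are offered,
\item at most $\nu_p$ copies of each large value $p$ are used, and
\item an opponent who offers a large value $p$ has fewer than $\nu_p$ copies of it on its own resources.
\end{enumerate}
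The objective is the sum of \eqref{eq:local} over the opponents, plus $q_k\alpha_k$ for each resource with no owner.

Take an optimal profile, round each $(1-\varepsilon)p_i$ down to an offer, and place this offer on the fallback of $i$. The three requirements hold. A large offer is at least $(1-2\varepsilon)p_i$. The grains of a small offer contribute a factor of at most
\[
e^{\varepsilon/m}e^{-s(1-\varepsilon)p_i}\le e^{\varepsilon/m}\big(1-s(1-2\varepsilon)p_i\big).
\]
The owners' rules remain feasible, because the offers do not exceed the $p_i$. By $(*)$, the rounded optimum is at most $e^\varepsilon/(1-2\varepsilon)$ times the true optimum.

Conversely, take a solution of the rounded problem. By Hall's theorem and requirements 2 and 3, the copies of each large value can be matched to distinct opponents who offer it, with no copy matched to the owner of its resource.

Next, go through the resources in order, and assign small offers to each for as long as its number of grains is not exceeded. By requirement 1, each resource ends up short by fewer than $m$ grains. Cancel the owner's offer if it was assigned there, which leaves a shortage of fewer than $2m$ grains.

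Each opponent follows the rule behind \eqref{eq:local} and, when free, goes to its assigned resource. Since $1-sj\varepsilon/m\le(1-s\varepsilon/m)^j$, the true $P_k$ is at most $(1-\varepsilon)^{-2}$ times the rounded one. By $(*)$, the same holds for the cost. The opponents act independently, so $\vec c(g)$ is computable in polynomial time from \eqref{eq:int}.

\medskip\noindent\textbf{Step 3: Solving the rounded problem.}
Fix an owner $i$, its offer $p$, and the total numbers of grains and of copies of each large value on its resources. We show how to minimize $C_i$ within a factor $1+\mathcal O(\varepsilon)$, assuming that some $q_k$ with $k\in\mathcal S_i$ is positive.

Guess $H$ such that $H/2\le\sum_{k\in\mathcal S_i}q_k\alpha_k\le H$ at the minimizer. Feasible multisets have $\alpha_k\in[1/(m+1),1]$, so $\mathcal O(\log(m+1))$ guesses suffice. Process the resources one at a time. Record the counts used so far and the following sums:
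\begin{itemize}
\item $\sum_kq_k\alpha_k$ and $\sum_k\E\{(\beta_kY_k-H/\varepsilon)^+\}$, with each term rounded down to a multiple of $\varepsilon H/n$;
\item for each $t\in\{\varepsilon H,2\varepsilon H,\dots,H/\varepsilon\}$, the sum $\sum_k\min\{-\ln\Pr\{\beta_kY_k\le t\},1/\varepsilon\}$, with each term rounded down to a multiple of $\varepsilon^2/n$.
\end{itemize}
Discard a record if its first sum exceeds $H$, and keep one assignment for each remaining record. Every retained assignment has $\sum_k\beta_kq_k\le H$. For fixed $\varepsilon$, there are polynomially many records.

A final record determines $C_i$ up to $\mathcal O(\varepsilon H)$. Indeed, it determines $\Pr\{Z>t\}$ at the grid points up to $\mathcal O(\varepsilon^2)$. By monotonicity, it determines the integral in \eqref{eq:local} over $[0,H/\varepsilon]$ up to $\mathcal O(\varepsilon H)$. For $t\ge H/\varepsilon$, Markov's inequality gives
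\[
S(t):=\sum_k\Pr\{\beta_kY_k>t\}\le\varepsilon\le1-p .
\]
There the integrand lies between $(1-\varepsilon)S(t)$ and $S(t)$. The integral of $S$ over this range is at most $H$, and is the second recorded sum up to $\varepsilon H$. Since the minimum of $C_i$ is at least $H/4$, the best retained assignment is within a factor $1+\mathcal O(\varepsilon)$ of it. The resources with no owner have an additive cost and need only the counts.

Finally, combine the owners by a second dynamic program. Its state records the numbers of grains offered and used. For each large value $p$, it also records the number of offers, the number of copies used, and the largest number of copies on the resources of an opponent who offers $p$. There are polynomially many states, and the final state determines whether the three requirements hold. This solves the rounded problem within a factor $1+\mathcal O(\varepsilon)$, and Step 2 completes the proof.

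\end{document}
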